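# How Many Paths Does an Energy-Constrained Dynamic Flow Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum energy-constrained dynamic flow problem (ECDF) asks for a largest fractional flow from a source to a sink that meets a deadline, edge capacities and node batteries, without waiting at intermediate nodes. With arbitrary transit times, exact optima can require exponentially many paths. We ask how many paths are needed to come close to the optimum. In a network with $n$ nodes and $m$ edges, a temporally repeated flow on $m+n$ paths always attains half of it, and the constant $1/2$ is best possible for such flows. A fraction $1-\varepsilon$ is attained on $(m/\varepsilon)^{O(1/\varepsilon)}$ paths, and such a flow can be computed in polynomial time for fixed $\varepsilon$. Neither result relaxes any constraint. On the other hand, some networks with $O(1/\sqrt\varepsilon)$ nodes require $2^{\Omega(1/\sqrt\varepsilon)}$ paths. Thus, among algorithms that list their flow paths, ECDF has a PTAS and, unconditionally, no FPTAS.

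## 1 Introduction

**Short Solutions and Our Results:** Ford and Fulkerson [6] showed that a maximum dynamic flow has a short description: choose a few paths, and feed each at a constant rate for as long as the deadline permits. Fekete, Hall, Köhler and Kröller [4] showed that batteries destroy this structure. In their model, *temporally repeated* flows may reach only $3/4$ of the optimum, and an optimal flow may need exponentially many paths.

Their positive results assume uniform transit times. In that case, temporally repeated flows are nearly optimal when the horizon is much larger than $n$. This leads to an FPTAS whose solutions need only polynomially many paths.

We ask whether the exponential number of paths for arbitrary transit times is just a price of exactness. The answer depends on how the accuracy is measured: polynomially many paths suffice for every fixed $\varepsilon$, but their number cannot be polynomial in $1/\varepsilon$. For fractional flows with one source and one sink, we prove the following.

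- There are instances with $5k+6$ nodes in which every flow of value at least $(1-\frac1{16k^2})\mathrm{OPT}$ uses at least $2^{k-1}$ paths (Theorem 1).
- For all transit times and horizons, some temporally repeated flow on at most $m+n$ paths has value at least $\mathrm{OPT}/2$ (Theorem 3). The constant is tight even for uniform transit times (Lemma 1).
- For all transit times and horizons, there is a PTAS that lists $(m/\varepsilon)^{O(1/\varepsilon)}$ paths, each with a rate and a time interval (Theorem 4).

Both upper bounds rest on a symmetry. Once energy is priced, the best possible profit does not change when prices and transit times exchange roles (Lemma 3).

Section 2 fixes notation, and Section 3 contains the lower bounds. Section 4 proves the symmetry and the bound of $1/2$. Section 5 gives the approximation scheme.

**Flows over time:** A single cost budget already makes dynamic flows NP-hard, as shown by Klinz and Woeginger [12]. Kamiyama [11] proved PP-hardness on a fixed graph. Schlöter and Weismantel [13] showed that maximum dynamic flows of minimum cost can be chosen stationary in a middle period if the horizon is long enough.

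The closest approximation results are due to Fleischer and Skutella [5]. They obtain a $(2+\varepsilon)$-approximation from repeated static flows, and an FPTAS from condensed time-expanded networks. Both approximate the *horizon*. This gives no guarantee on the value at a fixed deadline, since a single extra round can increase that value by an arbitrary factor. We use two of their ideas: removing intermediate storage, and averaging over time to absorb rounding errors.

The loss from temporal repetition has also been studied for robust flows [7] and for peak costs [1]. Graf, Harks and Schwarz [8] study the existence of decompositions of dynamic edge flows. We know of no earlier bounds of the above kind for ECDF with arbitrary transit times.

**Sensor networks:** Maximum lifetime routing [3] uses static flows, for which short path decompositions always exist. In the dynamic model, the number of paths matters for memory: the storage bound for the distributed algorithm in [4] is proportional to the number of flow paths through a node.

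## 2 Problem and Definitions

We use the model of [4]. The network $G=(V,E)$ is connected and undirected, with source $s$ and sink $t\ne s$. Let $A$ be the set of *arcs*, that is, of edges with a chosen direction. An edge $e$ has a capacity $u_e>0$ and an integer transit time $\tau_e\ge0$. Moving one unit across $e$ takes energy $c^{\rm s}_e\ge0$ from the sender and $c^{\rm r}_e\ge0$ from the receiver. Node $v$ has a battery $C_v>0$, possibly infinite. All finite data are rational and encoded in binary.

In the *trivial* energy model, $c^{\rm s}\equiv1$ and $c^{\rm r}\equiv0$. Transit times are *uniform* if they all equal 1.

The rounds are $0,\dots,T$, and we put $H=T+1$. Unless stated otherwise, a path is a simple $s$-$t$-path. Write $\varrho(P)=H-\tau(P)$.

We will vary the transit times, so let $\tau:A\to\mathbb Z_{\ge0}$ be allowed to depend on the direction. A **$(\tau,H)$-flow** $x$ sends an amount $x_P(\theta)\ge0$ into path $P$ in round $\theta$, for $0\le\theta<H-\tau(P)$. The flow never waits. In each round, at most $u_e$ units may enter $e$, counting both directions together. We write
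$$X_P=\sum_\theta x_P(\theta),\qquad |x|=\sum_PX_P ,$$
and say that $x$ *uses* $P$ if $X_P>0$.

Let $W(x)$ be the vector of energies spent at the nodes with finite batteries, and $C$ the vector of these batteries. The flow is **feasible** if $W(x)\le C$. ECDF asks for a feasible flow of maximum value $\mathrm{OPT}$.

A **pulse** sends flow into one path at a constant rate during an interval of rounds. A flow is **temporally repeated** if it is a sum of pulses with the full intervals $\{0,\dots,\varrho(P)-1\}$.

## 3 Lower Bounds

Like the construction for exact optima in [4, Theorem 2], our first instance is a chain of choices between a fast and a slow link. Each choice folds the time window of a main flow in half. We add side flows that occupy the rounds just before each window. They force most of the folding even in approximate solutions.

**Theorem 1.** *For every $k\ge1$ there is an ECDF instance with $5k+6$ nodes, encoding length $O(k^2)$ and the trivial energy model in which every feasible flow of value at least $(1-\frac1{16k^2})\mathrm{OPT}$ uses at least $2^{k-1}$ paths.*

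*Proof.* Put $M=2^k$ and $w_j=2^{k-j}$. The network consists of the following routes. Unlisted capacities are $M$, and unlisted batteries are infinite.

| Route | Nodes | Delay | Restriction |
|---|---|---|---|
| gate $j$, $0\le j\le k$ | $v_j,v'_j$ | $0$ | capacity $2^j$ |
| entry $0$ | $s,p_0,v_0$ | $0$ | battery $M$ at $p_0$ |
| entry $j$, $1\le j\le k$ | $s,p_j,v_j$ | $M-2w_j$ | battery $M$ at $p_j$ |
| exit $0$ | $v'_k,q_0,t$ | $0$ | battery $M$ at $q_0$ |
| exit $j$, $1\le j\le k$ | $v'_j,q_j,t$ | $w_j$ | battery $M$ at $q_j$ |
| fast link $j$, $1\le j\le k$ | $v'_{j-1},f_j,v_j$ | $0$ | battery $M/2$ at $f_j$ |
| slow link $j$, $1\le j\le k$ | $v'_{j-1},v_j$ | $w_j$ | none |

Assign the layers $\lambda=0,\ 1,\ 3j+1,\ 3j+2,\ 3j+3,\ 3k+4,\ 3k+5$ to $s,p_j,f_j,v_j,v_j',q_j,t$, respectively. The transit time of an edge is $M$ times the difference of its layers. The delay of each route is added to its first edge. Let $T=M\lambda(t)+M-1$. A path that ever moves to a lower layer has length at least $M(\lambda(t)+2)>T$, so all flow moves forward.

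Flow at node $v$ in round $\theta$ has *reserve* $M\lambda(v)+M-1-\theta$. The reserve starts below $M$, drops by the delay of each route taken, and must stay nonnegative. For $j\ge1$, flow from entry $j$ reaches gate $j$ with reserve below $2w_j$, and taking exit $j$ requires reserve at least $w_j$.

*The optimum is $(k+1)M$.* The entries allow no more. To attain this value, send one unit through entry 0 with each reserve $r=0,\dots,M-1$. Let it take slow link $j$ exactly when its current reserve is at least $w_j$, and let it leave by exit 0. It crosses gate $j$ with reserve $r\bmod w_j$. This fills gate $j$ at the reserves in $[0,w_j)$ and puts $M/2$ units on each fast link. For each $j\ge1$, send another $M$ units through entry $j$, gate $j$ and exit $j$, filling the gate at the reserves in $[w_j,2w_j)$.

Now take any feasible flow of value at least $(k+1)M-\delta$. If exit $j$ carries $M-\delta_j$, then $\delta_j\ge0$ and $\sum_j\delta_j\le\delta$. The entries likewise fall short by at most $\delta$ in total.

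*Little flow stays early.* Let $E_j$ be the amount that crosses gate $j$ with reserve at least $w_j$ and does not take exit $j$. Then $E_0=0$. For $j\ge1$, gate $j$ carries at most $2^jw_j=M$ units with reserve in $[w_j,2w_j)$. Flow with a larger reserve must come from gate $j-1$, and is counted in $E_{j-1}$. Hence $(M-\delta_j)+E_j\le M+E_{j-1}$, and so $E_j\le\delta$ for all $j$.

*Little flow avoids a fold.* Fix $j\ge1$. Entries $0,\dots,j-1$ supply at least $jM-\delta$, and exits $1,\dots,j-1$ remove at most $(j-1)M$. So the two links into $v_j$ carry at least $M-\delta$, and the slow one carries at least $M/2-\delta$.

At most $2^{j-1}w_j+E_{j-1}\le M/2+\delta$ units enter these links with reserve at least $w_j$. This includes everything on the slow link, so at most $2\delta$ of these units take the fast link. Moreover, at most $E_{j-1}\le\delta$ units still have reserve at least $w_j$ after the slow link. Thus at most $3\delta$ units come from gate $j-1$ and cross gate $j$ with reserve at least $w_j$.

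*Counting paths.* Entry 0 carries at least $M-\delta$ units. Discard those that cross some gate $j\ge1$ with reserve at least $w_j$. At least $M-(3k+1)\delta$ units remain. They cannot take exits $1,\dots,k$, and they cross gate $k$ with reserve exactly 0.

On a given path, this determines the departure round. Since gate 0 has capacity 1, each path carries at most one of the remaining units. For $\delta=(k+1)M/(16k^2)$ we have $(3k+1)\delta\le M/2$, so at least $M/2$ paths are used. $\square$

Taking $k=\lfloor1/(4\sqrt\varepsilon)\rfloor$ shows that no FPTAS for ECDF can list its flow paths. The obstacle is specific to paths: in the optimal flow above, every edge carries a constant rate during a single interval.

**Lemma 1.** *For every $k\ge1$ there is an instance with uniform transit times, unit capacities and the trivial energy model in which $\mathrm{OPT}\ge2k+1$, while every feasible temporally repeated flow has value at most $k+1$.*

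*Proof.* Take an edge $vw$. Join $s$ to $v$ by internally disjoint routes numbered $0,\dots,k$, where route $i$ has $k+2-i$ edges. Join $w$ to $t$ in the same way. The inner nodes of routes with $i\ge1$ have battery 1, and all other batteries are infinite. Let $T=2k+5$. The path $P_{ij}$ through routes $i$ and $j$ has $\varrho(P_{ij})=1+i+j$.

Send one unit into $P_{i0}$ in round 0 for each $i=1,\dots,k$, and one unit into $P_{0j}$ in round $j$ for each $j=0,\dots,k$. These units enter $vw$ in distinct rounds and form a feasible flow of value $2k+1$.

Consider a feasible temporally repeated flow with rates $y_P$ and value $F$. Every used path sends flow into $vw$ in round $k+2$, so $\sum_P y_P\le1$. The Cauchy–Schwarz inequality and the batteries give
$$F^2\le\sum_P\varrho(P)^2y_P=\sum_{i,j}(1+i+j)X_{P_{ij}}\le F+2\sum_{i=1}^ki=F+k(k+1).$$
Hence $F\le k+1$. $\square$

## 4 Exchanging Time and Energy

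The *time-expanded network* $G(\tau,H)$ has nodes $(v,\theta)$ for $0\le\theta<H$. Each arc $a=(v,w)$ of an edge $e$ gives *travel arcs* from $(v,\theta)$ to $(w,\theta+\tau_a)$ of capacity $u_e$. There are also *waiting arcs* from $(v,\theta)$ to $(v,\theta+1)$ of infinite capacity.

A *relaxed flow* is a static flow from $(s,0)$ to $(t,H-1)$ in this network. Its *total* on $a\in A$ is the sum over all copies of $a$. Every $(\tau,H)$-flow gives a relaxed flow. The converse below is a version of the no-storage theorem of Fleischer and Skutella [5]. We include a proof for our model.

**Lemma 2.** *For every relaxed flow there is a $(\tau,H)$-flow with the same value and no larger total on any arc.*

*Proof.* Consider the relaxed flows with the given value and no larger totals. Choose one, $f$, that minimizes the sum of all totals. Subject to this, let it minimize $\sum_{a,\theta}f_a(\theta)^2$, summed over travel arcs.

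Each of the following changes would lower the sum of the totals:

- deleting a cycle;
- replacing a piece of a flow path that leaves a node of $G$ and returns to it by waiting;
- replacing equal amounts that enter an edge from opposite ends in the same round by waiting at both ends.

So none of them is possible. It remains to exclude waiting at a node $v\ne s,t$.

Suppose flow waits at $v$ throughout a maximal interval from $\theta_1$ to $\theta_2>\theta_1$. The net inflow along travel arcs is positive at $(v,\theta_1)$ and negative at $(v,\theta_2)$. Hence some arc $(w,v)$ delivers more in round $\theta_1$ than in round $\theta_2$, or some arc $(v,w)$ takes away more in round $\theta_2$ than in round $\theta_1$.

In either case both copies of the arc exist. Move a small amount from the fuller copy to the emptier one, letting it wait at $w$ instead of $v$. This respects capacities, preserves all totals and lowers the sum of squares, a contradiction. A path decomposition of $f$ is therefore a $(\tau,H)$-flow. $\square$

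**Theorem 2 (Ford, Fulkerson [6]; see also [14]).** *Take a directed network with capacities and nonnegative integer transit times $c$, expanded over $B\ge1$ rounds with unlimited waiting. The maximum flow from the source in round $0$ to the sink in round $B-1$ has value $\max_f\,(B|f|-\sum_ac_af_a)$, where $f$ ranges over the static source-sink flows of the original network.*

For costs $c:A\to\mathbb Z_{\ge0}$ and an integer $B\ge1$, the **$B$-profit** of a flow is $\sum_P(B-c(P))X_P$. Let $\Phi(\tau,H;c,B)$ be the largest $B$-profit of a $(\tau,H)$-flow. Batteries play no role in this definition.

**Lemma 3.** $\Phi(\tau,H;c,B)=\Phi(c,B;\tau,H)$.

*Proof.* Form a network on the nodes $(v,\theta,p)$ with $0\le\theta<H$ and $0\le p<B$. An arc $a=(v,w)$ of an edge $e$ gives arcs of capacity $u_e$ from $(v,\theta,p)$ to $(w,\theta+\tau_a,p+c_a)$. Arcs of infinite capacity increase $\theta$ or $p$ by one. Consider the maximum flow from $(s,0,0)$ to $(t,H-1,B-1)$.

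This network is the expansion of $G(\tau,H)$ over $B$ rounds, with transit times $c$ on travel arcs and 0 on waiting arcs. By Theorem 2 and Lemma 2, the maximum flow has value $\Phi(\tau,H;c,B)$. The network is also the expansion of $G(c,B)$ over $H$ rounds, so the same value equals $\Phi(c,B;\tau,H)$. $\square$

We use the lemma in the following form. Write $\Phi=\Phi(\tau,H;c,B)$. There is a $(c,B)$-flow $z$, with path totals $Z_P$, that uses only paths with $c(P)<B$ and $\varrho(P)>0$ and satisfies
$$\sum_P\varrho(P)Z_P=\Phi,\qquad\sum_{P\ni e}Z_P\le Bu_e\quad\text{for all }e\in E.\tag{1}$$
The inequality holds because $z$ has only $B$ rounds.

Next we bring in the batteries. Let $\mu\ge0$ be a rational vector of energy prices, with price 0 at infinite batteries. An arc $a=(v,w)$ of an edge $e$ gets the price $g_a=\mu_vc^{\rm s}_e+\mu_wc^{\rm r}_e$. Call a $(\tau,H)$-flow $x$ a **$\gamma$-response** to $\mu$ if
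$$\sum_P(1-g(P))X_P\ \ge\ \gamma\,\mathrm{OPT}-\mu\cdot C.\tag{2}$$
The left side equals $|x|-\mu\cdot W(x)$. The next lemma is a standard use of duality and approximate separation, as in [2].

**Lemma 4.** *Let $0<\gamma\le1$, and let $\mathcal X$ be a finite set of rational $(\tau,H)$-flows that contains a $\gamma$-response to every $\mu$.*

*(a) There is a feasible flow $\sum_{x\in\mathcal X}\alpha_xx$ of value at least $\gamma\,\mathrm{OPT}$, with $\alpha\ge0$, $\sum\alpha_x\le1$ and at most $n+1$ positive coefficients.*

*(b) Let $0<\eta<1$. Given an oracle that returns responses from $\mathcal X$, such a combination with value at least $(1-\eta)\gamma\,\mathrm{OPT}$ can be computed. The number of steps and oracle calls is polynomial in the input size, in $1/\eta$ and in a bound on the encoding lengths in $\mathcal X$.*

*Proof.* Maximize $\sum\alpha_x|x|$ subject to $\alpha\ge0$, $\sum\alpha_x\le1$ and $\sum\alpha_xW(x)\le C$. The dual minimizes $\nu+\mu\cdot C$ subject to $\nu,\mu\ge0$ and
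$$\nu+\mu\cdot W(x)\ge|x|\quad\text{for all }x\in\mathcal X.$$
By (2), its optimum is at least $\gamma\,\mathrm{OPT}$. A basic optimal primal solution proves (a).

For (b), add the constraint $\nu+\mu\cdot C\le F$ to the dual and run the ellipsoid method [9]. At a query point that satisfies the explicit constraints, use the response to $\mu$ as the separating inequality. Abandon the run if this inequality is not violated. By (2), that never happens when $F<\gamma\,\mathrm{OPT}$. A completed run certifies infeasibility with polynomially many responses. The primal restricted to these responses then has value greater than $F$.

Start with $F=H\sum_eu_e\ge\mathrm{OPT}$ and multiply $F$ by $1-\eta$ until a run is completed. If no path meets the deadline, then $\mathrm{OPT}=0$ and no search is needed. Otherwise a single path shows that $\mathrm{OPT}\ge2^{-\mathrm{poly}}$, so polynomially many runs suffice. $\square$

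**Theorem 3.** *Every ECDF instance has a feasible temporally repeated flow of value at least $\mathrm{OPT}/2$ on at most $m+n$ paths. Its rates $y_P$ can be chosen to satisfy $\sum_{P\ni e}y_P\le u_e$ for all $e$. No constant larger than $1/2$ holds for temporally repeated flows, even with uniform transit times.*

*Proof.* Given $\mu$, choose $B$ such that $c=2Bg$ is integral. An optimal ECDF solution shows that $\Phi\ge B\,\mathrm{OPT}-2B\,\mu\cdot C$.

Take $z$ from (1), and let $x$ be the temporally repeated flow with rates $y_P=Z_P/B$. It satisfies the stated capacity constraints and has value $\Phi/B$. All its paths have $g(P)<1/2$, so
$$\sum_P(1-g(P))X_P\ge\frac{\Phi}{2B}\ge\frac{\mathrm{OPT}}2-\mu\cdot C.$$
Thus the polytope of temporally repeated flows with $\sum_{P\ni e}y_P\le u_e$ contains a $\frac12$-response to every $\mu$, and so does its vertex set. By Lemma 4(a), it contains a feasible flow of value at least $\mathrm{OPT}/2$.

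Maximizing the value over this polytope subject to the batteries is an LP with at most $m+n$ constraints. A basic optimal solution uses at most that many paths. Tightness follows from Lemma 1. $\square$

## 5 An Approximation Scheme with Explicit Paths

We first treat flows whose value is small compared with every capacity. Only a few rounds matter for them, however long the transit times are.

**Lemma 5.** *Let the costs $c$ be positive integers, let all capacities be at least $\ell$, and let $0\le F\le N\ell$ for an integer $N\ge1$. Among the $(\tau,H)$-flows of value at most $F$, one of maximum $B$-profit can be found in time polynomial in the input size, $N$ and $B$. It has at most $2mB(nN+1)$ nonzero entries $x_P(\theta)$, all with $c(P)<B$.*

*Proof.* For $0\le p<B$, let $d_v(p)$ be the least transit time of an $s$-$v$-path of cost at most $p$. Dynamic programming computes these numbers. Among the optimal flows on paths of cost below $B$, take one with the least total arrival time.

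Suppose some of its flow, on a path $P$, reaches $v$ at cost $p$ after round $d_v(p)+nN$. Replace the part of $P$ before $v$ by a path attaining $d_v(p)$, and remove loops. The resulting path $P'$ costs no more than $P$. It arrives strictly earlier if started in any of the rounds $0,\dots,nN$.

Each edge is saturated in at most $N$ rounds, because the flow has value at most $N\ell$. So one of these $nN+1$ starts meets no saturated edge. Moving a little flow there contradicts our choice.

Hence some optimal flow uses only copies $(v,\theta)$ with $d_v(p)\le\theta\le d_v(p)+nN$ for some $p$. There are at most $B(nN+1)$ such copies of each node. Keep only the travel arcs between them, omitting arcs into $s$ and out of $t$. Treat all copies of $s$ as sources and all copies of $t$ as sinks. In this network, maximize $B$ times the value minus the cost, subject to value at most $F$. By Lemma 2, this LP has exactly the desired optimum.

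Since costs are positive, any of the three changes listed in the proof of Lemma 2 would strictly increase the profit. By that lemma, none of them applies to an optimal LP solution. Its path decomposition is therefore a $(\tau,H)$-flow, and needs at most one entry per arc of the LP. Finally, drop the paths of cost at least $B$. $\square$

For general instances, we sort paths into bands by their smallest capacity and treat the bands separately. Spreading the flow of a band over time makes its rate negligible on the edges used by higher bands. This requires gaps between the bands, which we choose by the shifting technique of Hochbaum and Maass [10].

Fix an integer $k\ge8$ and put
$$\eta=1/k,\qquad B=kn,\qquad B'=B+n,\qquad R=4mk^3.$$
For an offset $o\in\{0,\dots,k-1\}$, the **bands** are the intervals $[\ell,h)$ with $\ell=R^j$, $j\equiv o\pmod k$, $j\in\mathbb Z$, and $h=R^{k-1}\ell$. Consecutive bands are separated by a factor $R$. Let $G_\ell$ be the subgraph of edges with $u_e\ge\ell$.

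**Algorithm 1.** Response to the prices $\mu$

1. Set $c_a=\min\{B',\lfloor B'g_a\rfloor+1\}$ for every arc $a$.
2. For every offset, every band $[\ell,h)$ that contains an edge capacity, and every $L\in\{1,2,4,\dots\}$ with $L\le H$:
   - Set $\Delta=\max\{1,\lfloor\eta L/n\rfloor\}$, $\tau'=\lceil\tau/\Delta\rceil$ and $H'=\lfloor(H-L)/\Delta\rfloor+1$.
   - In $G_\ell$ with capacities $\Delta u$, use Lemma 5 to find a $(\tau',H')$-flow $x'$ of maximum $B'$-profit subject to $|x'|\le2mk^2hL$.
   - Replace each entry $x'_P(\theta)$ by a pulse on $P$ with rate $x'_P(\theta)/L$ in the rounds $\Delta\theta,\dots,\Delta\theta+L-1$.
3. For each offset, keep the $L$ of largest $B'$-profit in each band. Add the resulting flows and divide by $1+2\eta$.
4. Return the one of these $k$ flows with the largest $B'$-profit.

**Lemma 6.** *Algorithm 1 returns a $(\tau,H)$-flow consisting of $(mk)^{O(k)}$ pulses. Its running time is $(mk)^{O(k)}$ times a polynomial in the size of the instance and of $\mu$.*

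*Proof.* Since $L/\Delta\le2nk$, we have $2mk^2hL\le nR^k\cdot\Delta\ell$. So Lemma 5 applies with $N=nR^k$. Each offset has at most $m$ relevant bands, and $n\le m+1$. This gives the bounds on size and time.

Every pulse meets the deadline, because
$$\Delta\theta+L-1+\tau(P)\le\Delta(H'-1)+L-1\le H-1.$$

Consider the flow of one band on an edge $e$. If an entry of $x'$ enters $e$ in round $\varphi$, then its pulse starts to enter $e$ between the rounds $\Delta\varphi-(n-1)(\Delta-1)$ and $\Delta\varphi$. So at most $(L+n(\Delta-1))/\Delta$ values of $\varphi$ contribute to any given round. Each contributes at most $\Delta u_e/L$. Since $n(\Delta-1)\le\eta L$, the band puts at most $(1+\eta)u_e$ on $e$ per round.

In addition, the rates of all pulses of a band $[\ell,h)$ sum to at most $2mk^2h$. Given $e$, let $[\ell,h)$ be the highest band with $\ell\le u_e$. Higher bands avoid $e$. Lower bands have upper ends $\ell/R,\ \ell/R^{k+1},\dots$, so together they contribute at most $4mk^2\ell/R\le\eta u_e$ per round. Division by $1+2\eta$ therefore restores the capacities. $\square$

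**Lemma 7.** *Algorithm 1 returns a $(1-7\eta)$-response to $\mu$.*

*Proof.* Let $\Phi=\Phi(\tau,H;c,B)$ and take $z$ from (1). Assign a path to the band that contains its smallest capacity, if there is one. Each path is unassigned for exactly one offset. Fix an offset for which the assigned paths contribute at least $(1-\eta)\Phi$ to $\sum_P\varrho(P)Z_P$.

Consider a band $[\ell,h)$ to which a path used by $z$ is assigned. Summing over the paths of this band, put
$$Z=\sum_PZ_P,\qquad\Psi=\sum_P\varrho(P)Z_P.$$
Each of these paths contains an edge of capacity below $h$, so (1) gives $Z\le mBh$. Let $L$ be the largest power of two with $L\le1+\eta\Psi/Z$. Then $L\le H$, since $\Psi\le HZ$, and
$$(L-1)Z\le\eta\Psi,\qquad \Psi/n\le2kLZ/n\le2mk^2hL.\tag{3}$$

We claim that step 2 achieves $B'$-profit at least $(1-2\eta)\Psi$ for this $L$. Restrict $z$ to the paths of the band and multiply it by $\Delta$. This is a $(c,B)$-flow in $G_\ell$ with capacities $\Delta u$. We have
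$$\Delta H'\ge H-(L-1),\qquad\Delta\tau'(P)\le\tau(P)+n(\Delta-1)\le\tau(P)+L-1.$$
Together with (3), this gives
$$\sum_P(H'-\tau'(P))\,\Delta Z_P\ge\Psi-2(L-1)Z\ge(1-2\eta)\Psi.$$

Now apply Lemma 3 a second time, in $G_\ell$ with capacities $\Delta u$. It yields a $(\tau',H')$-flow of $B$-profit at least $(1-2\eta)\Psi$, which we may take on paths of cost below $B$. If its value exceeds $\Psi/n$, scale it down to that value. Its $B'$-profit is then at least $(B'-B)\Psi/n=\Psi$. In both cases the flow obeys the value bound of step 2, by (3). This proves the claim.

Forming pulses preserves path totals. Summing over the bands, the returned flow $x$ has $B'$-profit at least
$$\frac{(1-\eta)(1-2\eta)}{1+2\eta}\,\Phi\ge(1-5\eta)\Phi.$$

It remains to undo the rounding of prices. Every path used by $x$ has $c(P)<B'$, and hence $c(P)\ge B'g(P)$. Every path satisfies $c(P)\le B'g(P)+n$, so an optimal ECDF solution shows that $\Phi\ge(B-n)\mathrm{OPT}-B'\mu\cdot C$. Therefore
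$$\sum_P(1-g(P))X_P\ge(1-5\eta)\Big(\frac{k-1}{k+1}\mathrm{OPT}-\mu\cdot C\Big)\ge(1-7\eta)\mathrm{OPT}-\mu\cdot C.\qquad\square$$

**Theorem 4.** *Let $0<\varepsilon\le1/2$. Every ECDF instance has a feasible flow of value at least $(1-\varepsilon)\mathrm{OPT}$ that is a sum of $(m/\varepsilon)^{O(1/\varepsilon)}$ pulses. Such a flow can be computed in time $(m/\varepsilon)^{O(1/\varepsilon)}$ times a polynomial in the input size.*

*Proof.* Take $k=\lceil8/\varepsilon\rceil$. The output of Algorithm 1 depends on $\mu$ only through $c\in\{1,\dots,B'\}^A$. So its possible outputs form a finite set, with encoding lengths at most $(mk)^{O(k)}$ times a polynomial in the input size. By Lemmas 4(b), 6 and 7, we can compute a feasible combination of at most $n+1$ outputs whose value is at least $(1-\eta)(1-7\eta)\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}$. $\square$

## 6 Extensions

**General budgets:** Sections 4 and 5 use only that each battery bounds a nonnegative linear function of the arc totals. They apply equally to directed networks and to any $d$ such constraints with positive bounds. Theorem 3 then gives $m+d$ paths, and Theorem 4 gives $(d+1)(m/\varepsilon)^{O(1/\varepsilon)}$ pulses. The case $d=1$ maximizes the value under a cost budget in the model of [12].

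**Storage:** By Lemma 2, free storage at the nodes does not increase $\mathrm{OPT}$. The flows of Theorems 3 and 4 never wait, yet they keep their guarantees against flows that do. Theorem 1 concerns flows without storage only.

## 7 Conclusion and Open Problems

With batteries, the temporally repeated flows of Ford and Fulkerson lose exactly a factor of two in the worst case. Any fixed accuracy can be reached with polynomially many pulses, regardless of the horizon and the transit times. No bound polynomial in both the network size and $1/\varepsilon$ exists.

Our bounds on the number of paths do not match. The exponent has order $1/\sqrt\varepsilon$ in Theorem 1 and order $1/\varepsilon$ in Theorem 4, and we do not know the correct order. It is also open whether $f(\varepsilon)\cdot m^{O(1)}$ paths suffice for some function $f$. In our proof, the power of $m$ that grows with $1/\varepsilon$ comes from the width $R$ of the gaps between bands.
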